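\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\Large\bf Gossip Algorithms for Convex Consensus Optimization\\ with Function-Independent Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip averaging converges at a rate set by the network alone, whereas the rates of gossip optimization deteriorate with the conditioning of the local functions. This paper shows that the dependence on the functions can be removed entirely. We develop {\em Pairwise Shuffling} (PS), in which two neighbors equalize their estimates, as in the Pairwise Equalizing of Lu, Tang, Regier, and Bow, and then randomly redeal the functions they hold. In dimension $d$, each node stores only $d$ functions and needs no stepsize, clock, or knowledge of the network. We prove that PS solves strictly convex, possibly nonsmooth problems whenever the links used infinitely often form a connected graph, and that its Lyapunov function contracts in expectation by a factor independent of the functions. For $d=1$, the worst-case factor is exactly the probability that two random walks fail to meet. A lazy variant attains a rate polynomial in the network size for each fixed $d$, on any regularly connected network. We also show that, among algorithms of this kind, a function-independent rate is attainable if and only if a gossip can involve $d+1$ functions.
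\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose each node $i$ of an $N$-node network is given a convex function $f_i$ on $\R^d$, and the nodes must find
\begin{align}
x^*\in\operatornamewithlimits{arg\,min}_{x\in\R^d}\sum_{i=1}^Nf_i(x)\label{eq:prob}
\end{align}
by gossiping, that is, through uncoordinated exchanges between pairs of neighbors. If $f_i(x)=\frac12\|x-c_i\|^2$, then \eqref{eq:prob} is an averaging problem. Pairwise Averaging \cite{Tsitsiklis84, Boyd06} solves it without a stepsize, under the weakest possible connectivity, and at a geometric rate determined by the gossiping pattern alone.

Lu, Tang, Regier, and Bow \cite{Lu11} carried the first two of these properties over to strictly convex, differentiable functions of one variable. Their {\em Pairwise Equalizing} (PE) lets two neighbors adopt a common estimate while conserving the sum of their derivatives, and thereby avoids the stepsizes of subgradient algorithms \cite{Nedic09}. They proved asymptotic convergence but no rate. Many later algorithms work in any dimension and come with rates, including several built on the same conservation law \cite{Lu12, Necoara17, Wu19}. Their guarantees, however, are subject to the following restrictions:
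\begin{enumerate}
\renewcommand{\theenumi}{R\arabic{enumi}}\itemsep-\parsep
\item {\em Conditioning}: For smooth, strongly convex functions, geometric rates are known \cite{Lu12, Shi15, Nedic17, Necoara17, Scaman17}, but the time to halve the error grows polynomially with the condition number $\kappa$. For black-box algorithms in high dimension, a factor $\sqrt\kappa$ is unavoidable \cite{Scaman17}.
\item {\em Smoothness}: For Lipschitz convex functions, the optimal black-box algorithms need on the order of $1/\epsilon$ communication rounds to reach accuracy $\epsilon$ \cite{Scaman18, Kovalev24}. A geometric rate for nonsmooth gossip was recently obtained in \cite{vanElst26}. It is confined to piecewise linear-quadratic functions and is derived from a regularity property of the given instance.
\item {\em Regular communication}: Rates usually presuppose a fixed graph, independent random gossips, or bounded intercommunication intervals. Under the minimal connectivity assumed in \cite{Lu11}, the guarantees in \cite{Lu11, Wu19} are asymptotic.
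\end{enumerate}

These restrictions leave open whether the third property of averaging can also be retained: can a gossip algorithm converge geometrically at a rate that does not depend on the functions at all? Letting every node collect every function would do, but takes memory proportional to $N$. Emulating a centralized method takes the network-wide coordination that gossip is meant to avoid. In this paper, we show that neither is needed. PE already sends functions across links, and it is enough to let these functions keep moving. In the resulting algorithm, {\em Pairwise Shuffling} (PS), each node holds $m\ge d$ functions, and two gossiping nodes equalize their $2m$ functions and redeal them at random. We establish the following, where $V$ is the Lyapunov function of \cite{Lu11}.

First, PS converges almost surely in every dimension, for strictly convex functions that need not be differentiable, under the connectivity assumption of \cite{Lu11}. In any time interval during which some node could hear from all the others, the expectation of $V$ shrinks by a factor depending only on $N$ and $d$ (Theorem~\ref{thm:PS}). Hence, the time to reach accuracy $\epsilon$ is logarithmic in both $\kappa$ and $1/\epsilon$, and remains logarithmic in $1/\epsilon$ for general Lipschitz convex problems. Second, for $d=1$ we find the worst-case rate exactly, for every gossiping pattern (Theorem~\ref{thm:scalar}). Third, if every $B$ consecutive gossips connect the network, a variant called {\em Lazy Pairwise Shuffling} (LPS) halves the expectation of $V$ in $O(BN^{d+3}\log N)$ gossips (Theorem~\ref{thm:LPS}). Finally, we show that $\lceil(d+1)/2\rceil$ functions per node is the exact threshold for function-independent rates, and that for fixed $m$ and $d$, on the order of $N^{d+1}$ gossips are necessary if the functions are routed without being inspected (Theorem~\ref{thm:lower} and Corollary~\ref{cor:limits}). To our knowledge, these are the first function-independent geometric rates for \eqref{eq:prob} by pairwise gossip over general networks, with a number of functions per node that does not grow with $N$.

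The price is that functions are transmitted, that each gossip solves a small convex problem exactly, and that the constants grow exponentially with $d$. The algorithms are therefore suited to low-dimensional problems whose functions have short descriptions. They lie outside the black-box model of \cite{Scaman17, Scaman18, Kovalev24}, so there is no conflict with the lower bounds proved there.

Several ingredients have antecedents. Lemma~\ref{lem:decomp} rests on Rockafellar's conformal decomposition \cite{Rockafellar69}, which was used to analyze linearly constrained coordinate descent in \cite{Tseng09, Necoara14}. In particular, inequality (9) in the arXiv version of \cite{Necoara14}, with its smooth term removed, already yields the factor $1-\frac{2}{N(N-1)}$ for $d=1$ and uniformly random pairs on a complete graph. That the dimension bounds the size of the groups that must interact is familiar from exchange economies \cite{Madden75} and from constraints consensus \cite{Notarstefano11}, where nodes store a bounded number of constraints. Exact dual block updates for nonsmooth problems over networks appear in \cite{Pang19}, and swapping data between gossiping nodes appears in \cite{Kashyap07, Colin16}. Our backward labeling is modeled on the duality between the voter model and coalescing random walks \cite{Holley75}. The main new step is Lemma~\ref{lem:carry}. It shows that the potential for progress survives transport through the network, even though every gossip along the way changes the state nonlinearly.

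\section{Problem Formulation}\label{sec:form}

Let $\cV=\{1,\ldots,N\}$, $N\ge2$, be the set of nodes. At each iteration $k=1,2,\ldots$, a pair $u(k)\subset\cV$ of current neighbors gossip. The {\em gossiping pattern} $(u(k))_{k=1}^\infty$ is arbitrary and unknown to the nodes, but it does not react to their random choices, so we treat it as fixed. Node $i$ initially knows only $f_i$, about which we assume the following:

\begin{assumption}\label{asm:f}
Each $f_i:\R^d\to\R$ is strictly convex and has a minimizer $x_i^*$.
\end{assumption}

A finite convex function on $\R^d$ with a unique minimizer is coercive. Thus, $F=\sum_{i\in\cV}f_i$ is coercive and has a unique minimizer $x^*$. Our connectivity assumption is that of \cite{Tsitsiklis84, Lu11}:

\begin{assumption}\label{asm:conn}
The pairs that occur infinitely often in $(u(k))_{k=1}^\infty$ form a connected graph on $\cV$.
\end{assumption}

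Since Assumption~\ref{asm:conn} allows arbitrarily long disconnections, progress must be measured on a clock supplied by the pattern. Write $(s,t]$ for iterations $s+1,\ldots,t$. Call $(s,t]$ an {\em epoch} if $u(s+1),\ldots,u(t)$ form a connected graph on $\cV$. A {\em path} over $(s,t]$ is a sequence of nodes $c_s,\ldots,c_t$ such that, for each $k\in(s,t]$, either $c_k=c_{k-1}$ or $\{c_{k-1},c_k\}=u(k)$. Call $(s,t]$ a {\em sweep} if there is a node $r$, called a {\em root}, such that every node starts a path over $(s,t]$ that ends at $r$.

Any $N-1$ consecutive epochs form a sweep: going backward in time, the set of nodes that can reach $r$ grows in every epoch until it is all of $\cV$. Under Assumption~\ref{asm:conn}, therefore, time can be divided into infinitely many sweeps. The goal is an algorithm that makes a fixed proportion of progress in each sweep, whatever the $f_i$'s are.

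\section{Pairwise Shuffling}\label{sec:PS}

In this section, we construct such an algorithm.

Fix a positive integer $m$, and let each node $i$ cut its function into $m$ {\em shares}. Let $\cP$ be the set of all $Nm$ shares. A share $p$ of $f_i$ consists of the function $\phi_p=f_i/m$, a point $x_p\in\R^d$, and a subgradient $y_p\in\partial\phi_p(x_p)$. Initially $x_p=x_i^*$ and $y_p=0$, so that the {\em conservation condition}
\begin{align}
\sum_{p\in\cP}y_p=0\label{eq:cons}
\end{align}
holds. With each share, associate the function
\begin{align}
h_p(x)=\phi_p(x)-\phi_p(x_p)-y_p^T(x-x_p).\label{eq:h}
\end{align}
It is nonnegative, strictly convex, and zero only at $x_p$, and hence coercive. Following \cite{Lu11}, take $V=\sum_{p\in\cP}h_p(x^*)$ as the Lyapunov function, and write $V(k)$ for its value after iteration $k$. For $S\subset\cP$, let
\begin{align*}
\Delta(S)=\min_{x\in\R^d}\sum_{p\in S}h_p(x),\qquad\Delta(\emptyset)=0.
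\end{align*}
By \eqref{eq:cons}, $\sum_{p\in\cP}h_p$ differs from $F$ by a constant. It is thus minimized at $x^*$, and $V=\Delta(\cP)$.

To {\em equalize} a nonempty set $S$ of shares means to move them to a common point while conserving $\sum_{p\in S}y_p$. The next two lemmas show that this is always possible, that it lowers $V$ by $\Delta(S)$, and that driving $V$ to zero solves \eqref{eq:prob}.

\begin{lemma}\label{lem:eq}
Suppose Assumption~\ref{asm:f} holds, and let $z$ minimize $\sum_{p\in S}h_p$. Then, there exist $y_p^+\in\partial\phi_p(z)$, $p\in S$, with $\sum_{p\in S}y_p^+=\sum_{p\in S}y_p$. For any such choice, the functions $h_p^+$ obtained from $(z,y_p^+)$ through \eqref{eq:h} satisfy
\begin{align}
\sum_{p\in S}h_p^+(x)=\sum_{p\in S}h_p(x)-\Delta(S),\quad\forall x\in\R^d.\label{eq:shift}
\end{align}
\end{lemma}

\begin{proof}
By the sum rule for finite convex functions, $0\in\sum_{p\in S}(\partial\phi_p(z)-y_p)$, which provides the $y_p^+$'s. The two sums in \eqref{eq:shift} then differ by a constant. At $x=z$, they equal $0$ and $\Delta(S)$.
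\end{proof}

\begin{lemma}\label{lem:dist}
Suppose Assumption~\ref{asm:f} holds. For every $r>0$, there exists $\gamma>0$, independent of the $x_p$'s and $y_p$'s, such that $V<\gamma$ implies $\|x_p-x^*\|<r$ $\forall p\in\cP$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the minimum of $\frac12\phi_p(x^*)+\frac12\phi_p(w)-\phi_p(\frac{x^*+w}{2})$ over $p\in\cP$ and $\|w-x^*\|=r$. It is positive by strict convexity and compactness. If $\|x_p-x^*\|\ge r$, take such a $w$ on the segment from $x^*$ to $x_p$. On this segment, $0\le h_p\le V$. The expression defining $\gamma$ is unchanged when $\phi_p$ is replaced by $h_p$, so $\gamma\le V$.
\end{proof}

For $d=m=1$, repeatedly equalizing the shares of the two gossiping nodes is PE. Its weakness is that $\Delta(S)$ may be tiny for every pair of neighbors while $V$ is large, as when two steep functions are separated by a nearly flat one. The following lemma shows that $V$ is nevertheless always accounted for by groups of at most $d+1$ shares, which may be far apart in the network.

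\begin{lemma}\label{lem:decomp}
Let $g_p:\R^d\to[0,\infty)$, $p\in I$, be finitely many convex functions whose sum has a minimizer. Then, there exist numbers $v_C\ge0$, indexed by the nonempty sets $C\subset I$ with $|C|\le d+1$, such that
\begin{align}
\sum_Cv_C=\min_{x\in\R^d}\sum_{p\in I}g_p(x)\qquad\text{and}\qquad\sum_{p\in S}g_p(x)\ge\sum_{C\subset S}v_C,\quad\forall S\subset I,\;\forall x\in\R^d.\label{eq:decomp}
\end{align}
\end{lemma}

\begin{proof}
Let $z$ minimize the sum, and choose $\xi_p\in\partial g_p(z)$ with $\sum_p\xi_p=0$. The cone $\Lambda=\{\lambda\in[0,\infty)^I:\sum_p\lambda_p\xi_p=0\}$ contains the all-one vector $\mathbf{1}$. For any nonzero $\lambda\in\Lambda$, Carath\'eodory's theorem gives a nonzero $\lambda'\in\Lambda$ whose support has at most $d+1$ elements and lies within that of $\lambda$. Subtracting from $\lambda$ the largest multiple of $\lambda'$ that preserves nonnegativity makes its support smaller. By induction, $\mathbf{1}=\sum_C\lambda^C$, where $\lambda^C\in\Lambda$ is supported in $C$ and $|C|\le d+1$. Let $v_C=\sum_p\lambda_p^Cg_p(z)\ge0$. The equality in \eqref{eq:decomp} is then immediate. The subgradient inequality gives $\sum_p\lambda_p^Cg_p(x)\ge v_C$ for all $x$. Summing over $C\subset S$, and using $g_p\ge0$ and $\sum_{C\subset S}\lambda_p^C\le1$, yields the inequality.
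\end{proof}

The nodes do not know which groups have large $v_C$. They can, however, give every group a chance to assemble by redealing their shares after each gossip:

\begin{algorithm}[Pairwise Shuffling]\label{alg:PS}\ \\
{\em Initialization}:
\begin{enumerate}\itemsep0in
\item Each node $i\in\cV$ computes $x_i^*$, sets $\hat x_i\leftarrow x_i^*$, and creates $m$ shares $(f_i/m,x_i^*,0)$.
\end{enumerate}
{\em Operation}: At each iteration $k$:
\begin{enumerate}\itemsep0in\setcounter{enumi}{1}
\item The two nodes in $u(k)$ pool their shares into a set $S(k)$ of size $2m$. They equalize $S(k)$ as in Lemma~\ref{lem:eq}, and both set their estimates to the common point $z$.
\item One of them takes a uniformly random $m$-element subset of $S(k)$, drawn independently of everything so far, and the other takes the rest.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

If the $y_p^+$'s in Step~2 are not unique, any rule may be used to select them. At all times, node $i$ holds $m$ shares, all located at $\hat x_i$. For $d=m=1$, PS is PE followed by a coin toss that decides whether the two nodes swap functions. For averaging problems, its estimates coincide with those of Pairwise Averaging.

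Lemma~\ref{lem:decomp} does not by itself give a rate for PS. While the members of a group travel toward each other, they are equalized with other shares. This can destroy the value of the group while hardly lowering $V$. We therefore follow sets of nodes rather than sets of shares. For $U\subset\cV$, let $V_U(k)$ be the value of $\Delta$ on the shares held by the nodes in $U$ after iteration $k$, so that $V_\cV(k)=V(k)$ and $V_{\{i\}}(k)=0$. Let $\Gamma(k)=V(k-1)-V(k)\ge0$, which by \eqref{eq:shift} is determined before the $k$th deal. Write $\E_k$ for expectation given the first $k$ iterations. For $m\ge d$, let
\begin{align*}
\rho=\prod_{j=0}^{d-1}\frac{m-j}{2m-j}\in\Bigl[4^{-d},\frac12\Bigr].
\end{align*}
In Step~3, any $d$ or fewer given shares all go to a given one of the two nodes with probability at least $\rho$.

\begin{lemma}\label{lem:carry}
Consider PS with $m\ge d$, and suppose Assumption~\ref{asm:f} holds. Let $U\subset\cV$ and $u=u(k)$. If $u\cap U=\emptyset$, then $V_U(k)=V_U(k-1)$. If $u\subset U$, then $V_U(k)=V_U(k-1)-\Gamma(k)$. Otherwise,
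\begin{align}
\E_{k-1}V_U(k)\ge\rho\bigl(V_{U\cup u}(k-1)-\Gamma(k)\bigr)+(1-\rho)V_{U\setminus u}(k-1).\label{eq:carry}
\end{align}
\end{lemma}

\begin{proof}
The first claim is clear, and the second follows from \eqref{eq:shift}. For the third, let $g_0$ be the sum of the $h_p$'s held in $U\setminus u$, minus its minimum $V_{U\setminus u}(k-1)$. For $p\in S(k)$, let $g_p=h_p^+$ be the function of share $p$ after Step~2. Apply Lemma~\ref{lem:decomp} with $I=\{0\}\cup S(k)$. By \eqref{eq:shift},
\begin{align*}
\sum_Cv_C=V_{U\cup u}(k-1)-\Gamma(k)-V_{U\setminus u}(k-1).
\end{align*}
The $h_p^+$'s vanish at a common point, so \eqref{eq:decomp} forces $v_C=0$ for every $C\subset S(k)$. Hence, each $C$ with $v_C>0$ consists of the index $0$ and at most $d$ shares. Let $T$ be the set of shares dealt to the node in $u\cap U$. By \eqref{eq:decomp},
\begin{align*}
V_U(k)-V_{U\setminus u}(k-1)=\min_x\Bigl(g_0(x)+\sum_{p\in T}g_p(x)\Bigr)\ge\sum_{C\subset\{0\}\cup T}v_C.
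\end{align*}
The $v_C$'s are fixed before $T$ is drawn, so the right-hand side has expectation at least $\rho\sum_Cv_C$. This is \eqref{eq:carry}.
\end{proof}

Inequality \eqref{eq:carry} suggests letting sets of nodes evolve backward in time. Given $(s,t]$, define random {\em labelings} $\ell_t,\ell_{t-1},\ldots,\ell_s:\cV\to\cV\cup\{0\}$, independent of the algorithm, as follows. Start with $\ell_t(i)=i$. Given $\ell_k$ and $u(k)=\{a,b\}$, let $\ell_{k-1}=\ell_k$ if $\ell_k(a)=\ell_k(b)$. Otherwise, give both $a$ and $b$ the label $\ell_k(a)$ with probability $\rho$, the label $\ell_k(b)$ with probability $\rho$, and the label $0$ with probability $1-2\rho$, leaving all other labels unchanged. Let
\begin{align*}
\pi(s,t)=\min_{C\subset\cV,\;1\le|C|\le d+1}\Pr\{\text{$\ell_s$ is constant and nonzero on $C$}\}.
\end{align*}
This number does not involve the $f_i$'s, yet it controls the progress of PS:

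\begin{proposition}\label{pro:dual}
Consider PS with $m\ge d$, and suppose Assumption~\ref{asm:f} holds. Then, for all $s<t$, $\E_sV(t)\le(1-\pi(s,t))V(s)$.
\end{proposition}

\begin{proof}
Let $\Psi_k=\sum_{r\in\cV}V_{\ell_k^{-1}(r)}(k)$, and let $\E_s$ also average over the labelings. A class $U=\ell_k^{-1}(r)$, $r\in\cV$, that contains exactly one node of $u(k)$ becomes $U\cup u(k)$ under $\ell_{k-1}$ with probability $\rho$, and $U\setminus u(k)$ otherwise. All other such classes are unchanged. Condition on $\ell_k$ and apply Lemma~\ref{lem:carry} to each class. The total coefficient of $\Gamma(k)$ is at most $\max\{1,2\rho\}=1$, so $\E_s\Psi_k\ge\E_s\Psi_{k-1}-\E_s\Gamma(k)$. Since $\Psi_t=\sum_rV_{\{r\}}(t)=0$, summing over $k\in(s,t]$ gives $V(s)-\E_sV(t)\ge\E_s\Psi_s$.

Now apply Lemma~\ref{lem:decomp} with $I=\cV$, where $g_i$ is the sum of the $h_p$'s held by node $i$ at time $s$. Then, $\sum_Cv_C=V(s)$, and $\Psi_s$ is at least the sum of $v_C$ over the sets $C$ on which $\ell_s$ is constant and nonzero. Thus, $\E_s\Psi_s\ge\pi(s,t)V(s)$.
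\end{proof}

Bounding $\pi(s,t)$ from below leads to our main result, which removes R1--R3:

\begin{theorem}\label{thm:PS}
Consider PS with $m\ge d$, and suppose Assumption~\ref{asm:f} holds.
\begin{enumerate}\itemsep0in
\item[(a)] For every sweep $(s,t]$, of any length,
\begin{align}
\E_sV(t)\le qV(s),\qquad\text{where}\quad q=1-\rho^{N-1}\le1-4^{-d(N-1)}.\label{eq:main}
\end{align}
\item[(b)] If the sweep consists of $D$ consecutive rounds, in each of which no node gossips twice, then also $\E_sV(t)\le(1-\rho^{(d+1)D})V(s)$.
\item[(c)] If Assumption~\ref{asm:conn} holds, then almost surely $V(k)\to0$ and $\hat x_i(k)\to x^*$ $\forall i\in\cV$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:PS}.
\end{proof}

By (b), the rate is polynomial in $N$ for fixed $d$ whenever information can be gathered in $O(\log N)$ rounds, as on a hypercube. Theorem~\ref{thm:PS} also bounds the usual measures of error, including for problems that violate Assumption~\ref{asm:f}:

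\begin{corollary}\label{cor:acc}
Consider PS with $m\ge d$, and let $(0,k]$ consist of $n$ sweeps.
\begin{enumerate}\itemsep0in
\item[(a)] If each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then, with $\kappa=L/\mu$,
\begin{align*}
\E\sum_{i\in\cV}\|\hat x_i(k)-x^*\|^2\le\kappa q^n\sum_{i\in\cV}\|x_i^*-x^*\|^2.
\end{align*}
\item[(b)] Suppose each $f_i$ is merely convex and $G$-Lipschitz, and $F$ has a minimizer of norm at most $R$, where $G,R>0$. Given $\epsilon>0$, run PS on the functions $f_i+\frac{\epsilon G}{2R}\|\cdot\|^2$. If $q^n\le\epsilon^4/(4N)$, then $\E F(\hat x_i(k))-\min F\le\epsilon NGR$ $\forall i\in\cV$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\mu$-strongly convex functions, $V(k)\ge\frac\mu2\sum_i\|\hat x_i(k)-x^*\|^2$. In (a), $V(0)=\sum_i(f_i(x^*)-f_i(x_i^*))\le\frac L2\sum_i\|x_i^*-x^*\|^2$, so the claim follows from \eqref{eq:main}. In (b), let $\mu=\epsilon G/R$, let $\tilde f_i$ be the regularized functions, and let $\tilde x$ minimize their sum. Then, $V(0)\le\sum_i(\tilde f_i(0)-\min\tilde f_i)\le NG^2/(2\mu)$. Hence, $\E\|\hat x_i(k)-\tilde x\|^2\le Nq^nR^2/\epsilon^2\le(\epsilon R/2)^2$. Finally, $F$ is $NG$-Lipschitz and $F(\tilde x)\le\min F+N\mu R^2/2$.
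\end{proof}

In the scalar setting of \cite{Lu11}, we have $\rho=\frac12$, the label $0$ never appears, and Proposition~\ref{pro:dual} loses nothing. With $m=1$, each function performs a random walk that crosses the active link with probability $\frac12$. Let $\tau_{ij}$ be the first iteration at which $f_i$ and $f_j$ are pooled. Its law depends only on the gossiping pattern. Also, let
\begin{align*}
n_0=\lceil2N^2\ln(6N)\rceil,
\end{align*}
and let $\sup_f$ denote the supremum over all functions that satisfy Assumption~\ref{asm:f} and have $V(0)>0$.

\begin{theorem}\label{thm:scalar}
Consider PS with $d=m=1$. For every gossiping pattern and every $k$,
\begin{align}
\sup_f\frac{\E V(k)}{V(0)}=\max_{i\neq j}\Pr\{\tau_{ij}>k\}.\label{eq:exact}
\end{align}
Moreover, if Assumption~\ref{asm:f} holds and $(s,t]$ consists of $n_0$ epochs, then $\E_sV(t)\le(1-\frac{2}{3N})V(s)$.
\end{theorem}

\begin{proof}
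See Appendix~\ref{app:scalar}.
\end{proof}

Thus, adding one coin toss to PE makes it halve the expectation of $V$ in $O(N^3\log N)$ epochs, for all functions and all patterns. Theorem~\ref{thm:scalar} also shows that, for a single sweep, the exponential dependence on $N$ in \eqref{eq:main} is necessary. In the sweep $\{1,2\},\{2,3\},\ldots,\{N-1,N\}$, the functions $f_1$ and $f_N$ are pooled with probability $2^{-(N-2)}$, which is only twice $\rho^{N-1}$.

\section{Lazy Pairwise Shuffling}\label{sec:LPS}

For $d\ge2$ and networks of large diameter, our bound for PS is exponential in $N$. The loss comes from the equalizations that shares undergo in transit. In this section, we show that equalizing less often gives a bound polynomial in $N$ on every regularly connected network, and also allows the memory to be halved.

\begin{algorithm}[Lazy Pairwise Shuffling]\label{alg:LPS}\ \\
{\em Initialization}:
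\begin{enumerate}\itemsep0in
\item The nodes create their shares as in PS. A number $\delta\in(0,1)$ is given.
\end{enumerate}
{\em Operation}: At each iteration $k$:
\begin{enumerate}\itemsep0in\setcounter{enumi}{1}
\item The two nodes in $u(k)$ pool their shares into $S(k)$. With probability $\delta$, independently of everything so far, they equalize $S(k)$. Otherwise, the shares are left unchanged.
\item They deal $S(k)$ as in PS. Each takes as its estimate the point $x_p$ of any share it holds.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

For LPS, we use the standard bounded-interval form of connectivity:

\begin{assumption}\label{asm:B}
There is an integer $B$ such that every $B$ consecutive iterations form an epoch.
\end{assumption}

The following lemma says that a share spreads over the network quickly, even when the movements of a few others are prescribed. It concerns only the deals, and so applies to both PS and LPS. Its proof adapts the sorting argument of \cite{Nedic09b}.

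\begin{lemma}\label{lem:mix}
Mark $j\le m/2$ shares, let $p$ be an unmarked share, and let $w_a(k)$ be the number of unmarked shares at node $a$ after iteration $k$. Suppose $(s,t]$ contains $n_0$ disjoint epochs. Given the positions of all shares at time $s$ and the trajectories of the marked ones up to time $t$, share $p$ is at node $a$ at time $t$ with probability at least $2w_a(t)/(3Nm)$.
\end{lemma}

\begin{proof}
By the symmetry of the deal, the transition probabilities of the marked shares do not depend on the position of $p$. Hence, given their trajectories, $p$ moves as a Markov chain: if it is pooled at $u(k)=\{a,b\}$, it goes to $a$ with probability $w_a(k)/(w_a(k)+w_b(k))$. Write the conditional probability that $p$ is at $a$ at time $k$ as $w_a(k)\psi_a(k)$. Since iteration $k$ conserves $w_a+w_b$, it replaces $\psi_a$ and $\psi_b$ by their average with weights $w_a(k-1)$ and $w_b(k-1)$. All weights lie in $[m/2,m]$.

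Let $\bar\psi=1/(Nm-j)$ be the weighted mean of the $\psi_a$'s, and let $Q=\sum_aw_a(\psi_a-\bar\psi)^2$. At time $s$, $Q\le2/m$. A gossip between $a$ and $b$ lowers $Q$ by $\frac{w_aw_b}{w_a+w_b}(\psi_a-\psi_b)^2\ge\frac m4(\psi_a-\psi_b)^2$.

At the start of an epoch, sort the values as $\psi_{(1)}\le\cdots\le\psi_{(N)}$ and let $\omega=\psi_{(N)}-\psi_{(1)}$, so that $Q\le Nm\omega^2/4$. For each $l<N$, consider the first gossip in the epoch that joins one of these $l$ lowest nodes to one of the others. Until then, the former have values at most $\psi_{(l)}$ and the latter at least $\psi_{(l+1)}$, so the two values being averaged enclose $[\psi_{(l)},\psi_{(l+1)}]$. These intervals have disjoint interiors. The sum of $(\psi_a-\psi_b)^2$ over the epoch is therefore at least $\sum_l(\psi_{(l+1)}-\psi_{(l)})^2\ge\omega^2/N$, and the epoch multiplies $Q$ by at most $1-1/N^2$. At time $t$, we thus have $Q\le\frac2m(6N)^{-2}$. This gives $|\psi_a-\bar\psi|\le1/(3Nm)$, and so $\psi_a\ge2/(3Nm)$.
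\end{proof}

\begin{theorem}\label{thm:LPS}
Consider LPS, and suppose Assumptions~\ref{asm:f} and~\ref{asm:B} hold.
\begin{enumerate}\itemsep0in
\item[(a)] If $2m\ge d+1$, then for every $\delta\in(0,1)$ there exist $T$ and $q'<1$, depending only on $N$, $m$, $B$, and $\delta$, such that $\E_sV(s+T)\le q'V(s)$ $\forall s$. In particular, all estimates converge to $x^*$ almost surely.
\item[(b)] If $m\ge2d$ and $\delta=1-2^{-1/(n_0B)}$, then
\begin{align*}
\E_sV(s+2n_0B)\le\Bigl(1-\frac{1}{4N^{d+1}}\Bigr)V(s),\quad\forall s.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:LPS}.
\end{proof}

Unlike a stepsize, $\delta$ cannot be chosen so badly that exact geometric convergence is lost. The value in (b) uses information about the network, but none about the functions.

\section{Fundamental Limits}\label{sec:limits}

In this section, we ask whether the functions must move, whether a node must hold several of them, and whether the exponent of $N$ must grow with $d$. We answer these questions for all algorithms built on conservation and dissipation in the following sense.

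A {\em conservative scheme} starts from the shares of Section~\ref{sec:PS}. At each iteration $k$, it selects a set $S(k)\subset\cP$ and changes the points and subgradients of these shares in any way that preserves \eqref{eq:cons} and does not increase $V$. The scheme is {\em blind} if the law of $(S(k))_{k=1}^\infty$ does not depend on the functions. PS, LPS, PE, and the Pairwise Bisectioning of \cite{Lu11} are all blind conservative schemes. We say that iteration $k$ {\em gathers} a set $C\subset\cV$ if $S(k)$ contains a share of $f_i$ for every $i\in C$.

\begin{theorem}\label{thm:lower}
Let $C\subset\cV$ with $|C|=d+1$, and let $\epsilon\in(0,1]$. There exist quadratic functions with $\epsilon I\preceq\nabla^2f_i\preceq(d+\epsilon)I$ and $V(0)>0$ such that, in any run of a conservative scheme whose first $k$ iterations do not gather $C$,
\begin{align*}
V(k)\ge\Bigl(1-(4k+2)\sqrt{N(d+1)\epsilon}\Bigr)V(0).
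\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:limits}
Let $N\ge d+1$.
\begin{enumerate}\itemsep0in
\item[(a)] A conservative scheme with $|S(k)|\le d$ $\forall k$, blind or not, needs $\Omega(\sqrt{\kappa/N}/d)$ iterations to halve $V$ on some quadratic problems with condition number $\kappa$, as $\kappa\to\infty$.
\item[(b)] Every blind conservative scheme satisfies
\begin{align}
\sup_f\frac{\E V(k)}{V(0)}\ge\max_{|C|=d+1}\Pr\{\text{iterations $1,\ldots,k$ do not gather $C$}\}.\label{eq:blind}
\end{align}
If $|S(k)|\le2m$ $\forall k$, the right-hand side is at least $1-k\binom{2m}{d+1}/\binom{N}{d+1}$.
\item[(c)] Let $m=1$ and keep each function at its own node. Suppose independent, identically distributed sets $S(k)\subset\cV$ are equalized, and let $\theta=\min_{|C|=d+1}\Pr\{C\subset S(1)\}$. Then,
\begin{align*}
\sup_f\frac{\E V(k)}{V(0)}=(1-\theta)^k,\quad\forall k.
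\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), no set of $d+1$ nodes is ever gathered, so Theorem~\ref{thm:lower} applies with $\kappa=1+d/\epsilon$. Letting $\epsilon\to0$ in Theorem~\ref{thm:lower} gives \eqref{eq:blind}. If $|S(k)|\le2m$, each iteration gathers at most $\binom{2m}{d+1}$ sets of size $d+1$, and averaging over $C$ completes (b). In (c), the lower bound is \eqref{eq:blind}. For the upper bound, apply Lemma~\ref{lem:decomp} to the $h_p$'s at time $k-1$. Every set of at most $d+1$ nodes lies in $S(k)$ with probability at least $\theta$, so the expected drop in $V$ is at least $\theta\sum_Cv_C=\theta V(k-1)$.
\end{proof}

Corollary~\ref{cor:limits} answers the three questions. First, (c) gives the exact worst-case rate of PE under randomized gossip: $\theta$ is the smallest probability with which a pair of nodes gossip. This is zero unless the graph is complete, and for $d\ge2$ it is zero for every distribution on pairs. Hence, the functions must move. Second, by (a) and Theorem~\ref{thm:LPS}(a), under Assumption~\ref{asm:B} a pairwise conservative scheme with $m$ shares per node can have a function-independent rate if and only if $2m\ge d+1$. Below this threshold, the factor $\sqrt\kappa$ of R1 reappears. Third, by (b) and Theorem~\ref{thm:LPS}(b), for fixed $d$ and $m\ge2d$, the number of gossips that the best blind scheme needs to halve $\E V$ lies between $\Omega(N^{d+1})$ and $O(BN^{d+3}\log N)$.

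\section{Conclusion}\label{sec:concl}

In this paper, we have shown that equalizing followed by a random deal solves convex consensus optimization problems at a geometric rate that does not depend on the functions. The result holds in every dimension, without smoothness, stepsizes, or bounds on the intercommunication intervals. We have also found the exact rate in the scalar case and the exact number of functions that a gossip must involve. Two questions remain open. We do not know whether PS itself, without laziness, has a rate polynomial in $N$ on all networks when $d\ge2$. Nor do we know whether a local deal that inspects the shares, and so escapes Corollary~\ref{cor:limits}(b), can achieve a rate polynomial in $d$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:PS}}\label{app:PS}

Let $r$ be a root of the sweep $(s,t]$. By Proposition~\ref{pro:dual}, parts (a) and (b) amount to lower bounds on $\pi(s,t)$.

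(a) Let $U_k$ be the set of nodes that start a path over $(k,t]$ ending at $r$. Then, $U_t=\{r\}$ and $U_s=\cV$. Moreover, $U_{k-1}=U_k\cup u(k)$ if $u(k)$ meets $U_k$, and $U_{k-1}=U_k$ otherwise. Thus, exactly $N-1$ iterations $k\in(s,t]$ have $|u(k)\cap U_k|=1$. Suppose $\ell_k^{-1}(r)=U_k$. At these $N-1$ iterations, $\ell_{k-1}^{-1}(r)=U_{k-1}$ holds with conditional probability $\rho$. At all other iterations it holds surely, because either both nodes of $u(k)$ have the label $r$ or neither does. Hence, with probability at least $\rho^{N-1}$, $\ell_s$ equals $r$ on all of $\cV$, so that $\pi(s,t)\ge\rho^{N-1}$.

(b) Let $|C|\le d+1$. For each node of $C$, fix a path $c_s,\ldots,c_t$ from that node to $r$. Call $k$ {\em critical} if $c_k\in u(k)$ for one of these paths. After such an iteration, the path sits at a node that does not gossip again in the same round. Hence, there are at most $(d+1)D$ critical iterations. Suppose $\ell_k(c_k)=r$ for all the paths, as is true for $k=t$. If $k$ is not critical, the same holds at time $k-1$. If $k$ is critical, some node of $u(k)$ has the label $r$ under $\ell_k$. With conditional probability at least $\rho$, both have it under $\ell_{k-1}$, and then again $\ell_{k-1}(c_{k-1})=r$ for all the paths. Therefore, $\ell_s=r$ on $C$ with probability at least $\rho^{(d+1)D}$.

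(c) Under Assumption~\ref{asm:conn}, there are infinitely many consecutive sweeps. Since $V(k)$ is nonnegative and non-increasing, (a) gives $\E V(k)\to0$, and hence $V(k)\to0$ almost surely. Lemma~\ref{lem:dist} then gives $\hat x_i(k)\to x^*$.\qed

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

For each $k$, let $\chi_k:\cV\to\cV$ send both nodes of $u(k)$ to one of them, chosen by an independent fair coin, and fix all other nodes. Since $\rho=\frac12$, the labelings can be generated by $\ell_{k-1}=\ell_k\circ\chi_k$, so that $\ell_s=\chi_t\circ\cdots\circ\chi_{s+1}$.

Follow the images of two distinct nodes $i$ and $j$ under $\chi_{s+1},\chi_{s+2},\ldots$. They merge at the first iteration $k$ at which they are the two nodes of $u(k)$. Before that, at most one of them lies in $u(k)$, and it goes to either node of $u(k)$ with probability $\frac12$. This is exactly how the shares held by $i$ and $j$ at time $s$ move until they are pooled. Hence, $\Pr\{\ell_s(i)=\ell_s(j)\}$ is the probability that these shares are pooled during $(s,t]$. In particular, $\pi(0,k)=\min_{i\neq j}\Pr\{\tau_{ij}\le k\}$, and Proposition~\ref{pro:dual} gives the upper bound in \eqref{eq:exact}. The lower bound is \eqref{eq:blind}, which rests only on Theorem~\ref{thm:lower}.

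For the last claim, let $W_{ai}$ be the probability that a single share moves from $i$ to $a$ during $(s,t]$. Lemma~\ref{lem:mix} with no marked shares gives $W_{ai}\ge\frac{2}{3N}$. Two independent single-share walks from $i$ and $j$ also move like the two images until they are the two nodes of the active pair, and they cannot occupy the same node before then. Thus, $\Pr\{\ell_s(i)=\ell_s(j)\}\ge\sum_aW_{ai}W_{aj}\ge\frac{2}{3N}$, and Proposition~\ref{pro:dual} applies.\qed

\subsection{Proof of Theorem~\ref{thm:LPS}}\label{app:LPS}

Condition on the first $s$ iterations, and apply Lemma~\ref{lem:decomp} to $(h_p)_{p\in\cP}$ at time $s$, so that $\sum_Cv_C=V(s)$. Let $\tau$ be the first iteration after $s$ at which an equalization takes place. It is independent of the deals, and no $h_p$ changes before it. By \eqref{eq:shift} and \eqref{eq:decomp}, iteration $\tau$ lowers $V$ by at least $\sum_{C\subset S(\tau)}v_C$. Since $V$ never increases, for every $t>s$,
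\begin{align}
V(s)-\E_sV(t)\ge V(s)\sum_{k=s+1}^t\Pr\{\tau=k\}\min_{C\subset\cP,\;|C|\le d+1}\Pr\{C\subset S(k)\}.\label{eq:first}
\end{align}

(a) Call an assignment of the shares to the nodes, $m$ to each, an {\em arrangement}, and let $M$ be the number of arrangements. The set of arrangements having positive probability never shrinks, since a deal may return every share to the node it came from. If this set does not grow during an epoch, it is closed under exchanging two shares across any link of a connected graph, and so contains every arrangement. Hence, after $K=MB$ iterations, every arrangement has positive probability, which must be at least $\binom{2m}{m}^{-K}$. Since $|C|\le d+1\le2m$, some arrangement places $C$ on the two nodes of $u(s+K+1)$. Keeping only the term $k=s+K+1$ in \eqref{eq:first} proves the claim with $T=K+1$ and $q'=1-\delta(1-\delta)^K\binom{2m}{m}^{-K}$. Convergence follows as in Theorem~\ref{thm:PS}(c).

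(b) Let $K=n_0B$, let $k>s+K$, and write $C=\{p_1,\ldots,p_{|C|}\}$. For each $j<|C|$, apply Lemma~\ref{lem:mix} over $(s,k-1]$ with $p_1,\ldots,p_j$ marked, which is allowed because $j\le d\le m/2$. At time $k-1$, the two nodes of $u(k)$ hold at least $2m-d\ge3m/2$ unmarked shares. Given the trajectories of $p_1,\ldots,p_j$, therefore, $p_{j+1}\in S(k)$ with probability at least $1/N$. It follows that $\Pr\{C\subset S(k)\}\ge N^{-(d+1)}$. Finally, $(1-\delta)^K=\frac12$, so $\Pr\{s+K<\tau\le s+2K\}=\frac14$. The claim is now \eqref{eq:first} with $t=s+2K$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Rename the nodes of $C$ as $0,1,\ldots,d$. Let $a_1,\ldots,a_d$ be the standard basis of $\R^d$, and let $a_0=-(a_1+\cdots+a_d)$. Define
\begin{align*}
f_i(x)=\frac12(1+a_i^Tx)^2+\frac\epsilon2\|x\|^2\quad\text{for $i\in C$},\qquad f_i(x)=\frac\epsilon2\|x\|^2\quad\text{for $i\notin C$}.
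\end{align*}
The Hessians satisfy the stated bounds. Since $\sum_{i\in C}a_i=0$, we have $x^*=0$, and $V(0)=\sum_i(f_i(0)-f_i(x_i^*))\in(0,\frac{d+1}{2}]$. Let $\cP_i$ be the set of shares of $f_i$. At all times,
\begin{align}
V=\frac{1}{2m}\sum_{i\in C}\sum_{p\in\cP_i}(a_i^Tx_p)^2+\frac{\epsilon}{2m}\sum_{p\in\cP}\|x_p\|^2\le\frac{d+1}{2}.\label{eq:Vquad}
\end{align}
For $i\in C$, let $\sigma_i=\frac1m\sum_{p\in\cP_i}(1+a_i^Tx_p)$. The conservation condition \eqref{eq:cons} reads
\begin{align*}
\sum_{i\in C}\sigma_ia_i=-\frac\epsilon m\sum_{p\in\cP}x_p.
\end{align*}
By \eqref{eq:Vquad} and the Cauchy--Schwarz inequality, the right-hand side has norm at most $\eta=\sqrt{N(d+1)\epsilon}$. The coordinates of the left-hand side are $\sigma_i-\sigma_0$, $i=1,\ldots,d$. Hence, at all times, any two of the $\sigma_i$'s differ by at most $2\eta$.

Initially, $\sigma_i=\epsilon/(\|a_i\|^2+\epsilon)\le\epsilon\le\eta$. An iteration that does not gather $C$ leaves at least one $\sigma_i$ unchanged, and so raises $\max_i\sigma_i$ by at most $2\eta$. After $k$ such iterations, $\sigma_i\le(2k+1)\eta$ $\forall i\in C$. By \eqref{eq:Vquad} and Jensen's inequality,
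\begin{align*}
V(k)\ge\frac12\sum_{i\in C}(1-\sigma_i)^2\ge\frac12\sum_{i\in C}(1-2\sigma_i)\ge\frac{d+1}{2}\bigl(1-(4k+2)\eta\bigr).
\end{align*}
Together with $V(0)\le\frac{d+1}{2}$ and $V(k)\ge0$, this proves the theorem.\qed

\begin{thebibliography}{99}\itemsep0in\small

\bibitem{Tsitsiklis84} J.~N. Tsitsiklis, ``Problems in decentralized decision making and computation,'' Ph.D. dissertation, MIT, 1984.

\bibitem{Boyd06} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' {\em IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Lu11} J.~Lu, C.~Y. Tang, P.~R. Regier, and T.~D. Bow, ``Gossip algorithms for convex consensus optimization over networks,'' {\em IEEE Trans. Autom. Control}, vol.~56, 2011. arXiv:1002.2283.

\bibitem{Nedic09} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' {\em IEEE Trans. Autom. Control}, vol.~54, 2009.

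\bibitem{Lu12} J.~Lu and C.~Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' {\em IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{Necoara17} I.~Necoara, Yu.~Nesterov, and F.~Glineur, ``Random block coordinate descent methods for linearly constrained optimization over networks,'' {\em J. Optim. Theory Appl.}, vol.~173, 2017. arXiv:1504.06340.

\bibitem{Wu19} X.~Wu and J.~Lu, ``Fenchel dual gradient methods for distributed convex optimization over time-varying networks,'' {\em IEEE Trans. Autom. Control}, vol.~64, 2019. arXiv:1708.07620.

\bibitem{Shi15} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' {\em SIAM J. Optim.}, vol.~25, 2015.

\bibitem{Nedic17} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' {\em SIAM J. Optim.}, vol.~27, 2017.

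\bibitem{Scaman17} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in {\em Proc. ICML}, 2017.

\bibitem{Scaman18} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in {\em Proc. NeurIPS}, 2018. arXiv:1806.00291.

\bibitem{Kovalev24} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.

\bibitem{vanElst26} A.~van Elst, O.~Fercoq, I.~Colin, and S.~Cl\'emen\c{c}on, ``Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning,'' arXiv:2601.20571, 2026.

\bibitem{Rockafellar69} R.~T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in {\em Combinatorial Mathematics and Its Applications}, Univ. of North Carolina Press, 1969.

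\bibitem{Tseng09} P.~Tseng and S.~Yun, ``Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization,'' {\em J. Optim. Theory Appl.}, vol.~140, 2009.

\bibitem{Necoara14} I.~Necoara and A.~Patrascu, ``A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints,'' {\em Comput. Optim. Appl.}, vol.~57, 2014. arXiv:1302.3074.

\bibitem{Madden75} P.~J. Madden, ``Efficient sequences of non-monetary exchange,'' {\em Rev. Econ. Stud.}, vol.~42, 1975.

\bibitem{Notarstefano11} G.~Notarstefano and F.~Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' {\em IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{Pang19} C.~H.~J. Pang, ``Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting,'' {\em SIAM J. Optim.}, vol.~29, 2019.

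\bibitem{Kashyap07} A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' {\em Automatica}, vol.~43, 2007.

\bibitem{Colin16} I.~Colin, A.~Bellet, J.~Salmon, and S.~Cl\'emen\c{c}on, ``Gossip dual averaging for decentralized optimization of pairwise functions,'' in {\em Proc. ICML}, 2016. arXiv:1606.02421.

\bibitem{Holley75} R.~A. Holley and T.~M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' {\em Ann. Probab.}, vol.~3, 1975.

\bibitem{Nedic09b} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' {\em IEEE Trans. Autom. Control}, vol.~54, 2009.

\end{thebibliography}

\end{document}
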